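\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\title{Matching the best of many non-convex optimizers\\ by additional sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finding an approximate stationary point of a smooth non-convex expectation when $M$ optimizers are available and it is not known which of their complexity guarantees applies. Running all of them multiplies the cost by $M$. We show that an acceptance test based on additional sampling replaces this factor by an additive term. The optimizers are black boxes: they need not be descent methods, they may use biased oracles, and only the statement of their guarantee is used. As a consequence, for any countable list of guarantees that are linear in the initial gap and meet mild conditions, one parameter-free method matches each of them within a factor $1+o(1)$. In particular, the best constant in the $L\Delta\sigma^2\eps^{-4}$ bound is the same whether or not the problem parameters are known. For general oracle models that supply unbiased samples, we prove that, apart from exceptional parameter values, the minimax cost per unit of gap has a limit, and that the limit for a finite union of models is the largest of the individual ones. Without trusted samples, a factor of order $M$ is unavoidable.
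\end{abstract}

\section{Introduction}

The training of neural networks and many other learning tasks lead to the problem
\begin{equation}\label{eq.problem}
\min_{w\in\R^n} f(w)\triangleq \E\,(f_\xi(w)),
\end{equation}
where $f$ is smooth and possibly non-convex. A finite sum corresponds to a uniformly distributed index $\xi$. The usual goal is an \emph{$\eps$-stationary} point, that is, a point with $\|\nabla f(w)\|\le\eps$. Most complexity bounds for this task have a leading term $\Delta R(\eps)$, where $\Delta$ bounds the initial gap $f(w_0)-\inf f$. For stochastic gradient descent (SGD), $R(\eps)$ is of order $L\sigma^2\eps^{-4}$, where $L$ is the Lipschitz constant of $\nabla f$ and $\sigma^2$ is the variance of a sampled gradient \cite{GL}. Each such bound requires its own assumptions and its own tuning, and the user seldom knows which one is valid.

Kreji\'c, Krklec Jerinki\'c, Mart\'{\i}nez and Yousefi \cite{KKMY} proposed a trust-region method in which the step comes from an arbitrary subsample and is accepted only if a small independent sample confirms it. They found that a tuned first-order method can be more efficient than theirs, provided that the tuning is not counted. This raises a general question. Can such \emph{additional sampling} deliver the efficiency of the best tuned method, whatever that method is, without the cost of searching for it?

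In this work, we show that it can, at the level of worst-case guarantees and with no loss in the leading constant. The obstacle is that a guarantee speaks only about the end of a run. A correct optimizer need not make visible progress, so it seems that none can be discarded early. We get around this by running each optimizer with a deliberately false, small gap $\eta$. Suppose that a correct optimizer then fails. Apart from its own small failure probability, it must have queried a point from which one gradient step lands $\eta$ below the starting value. Otherwise it could not have distinguished $f$ from an equally smooth function whose gap really is $\eta$. Additional sampling finds this point and confirms the decrease. Thus every correct optimizer becomes a descent method with the same cost per unit of gap, and confirmed progress can be handed from one optimizer to the next.

\textbf{Literature review.} Additional sampling was used for line search in \cite{LSOS} and for trust regions in \cite{KKMY}, in both cases to obtain almost sure convergence of a specific method. Complexity bounds for trust-region methods with noisy oracles are given in \cite{BCMS,CBS}. The orders $\eps^{-4}$ for SGD and $\eps^{-3}$ for variance reduction \cite{SPIDER} are optimal \cite{ACD}.

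For unknown parameters, grid search with a final gradient test matches tuned SGD up to logarithmic factors \cite{AK,KJ,Zhao}. The optimal exponents are reached without logarithms in \cite{Jiang}, where a better dependence on the problem parameters is left open. Given a bound on the gap, the tuned order is reached under heavy-tailed noise in \cite{Heavy}. These methods use only gradients, whereas we also sample function values. On the other hand, they compete with particular known rates, up to constant or logarithmic factors. Our results apply to arbitrary algorithms and oracles, including those whose optimal rate or constant is unknown. The situation differs from non-smooth stochastic convex optimization, where adaptation has an unbounded multiplicative price \cite{CH}.

Running many algorithms side by side goes back to Levin \cite{Levin}. Hutter \cite{Hutter} obtains a constant factor against algorithms whose correctness and time bounds are provable. Here, their validity depends on the unknown problem. The portfolios of \cite{Cauwet} compare noisy solvers whose errors have a prescribed asymptotic form. Passing good iterates between differently tuned runs is an idea of \cite{RG,PBT}.

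We borrow three tools. Lemma~\ref{lem.floor} uses the convex-envelope extension formula of \cite{ALM}, and a version for finitely many points, with control of the minimum, is in \cite{DS}. The tournament with growing sample sizes follows \cite{FRPU,EMM}. Selecting the output by a gradient test is from \cite{GL}.

\textbf{Notation.} The norm is Euclidean, and none of our bounds depends on $n$. We write $f_{[D]}(x)$ and $\nabla f_{[D]}(x)$ for the averages of $f_\xi(x)$ and $\nabla f_\xi(x)$ over $D$ new independent samples. For $\Lambda>0$ and $0\le\mu\le\Lambda$, the class $\F(\mu,\Lambda)$ consists of the differentiable functions $h$ such that
\[
-\tfrac{\mu}{2}\|y-x\|^2\le h(y)-h(x)-\nabla h(x)^T(y-x)\le\tfrac{\Lambda}{2}\|y-x\|^2\quad\text{for all }x,y.
\]
Thus $\F(\Lambda,\Lambda)$ is the class of functions with $\Lambda$-Lipschitz gradient, and $\mu=0$ gives the convex ones.

\textbf{Outline of the paper.} Section~\ref{sec.alg} presents the method, and Section~\ref{sec.conv} proves its non-asymptotic cost bound. Section~\ref{sec.comp} derives the comparisons with tuned and minimax optimal methods, together with the lower bound. Section~\ref{sec.concl} discusses the limits of the results.

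\section{The algorithm}\label{sec.alg}

We call the method ASOS (Additional Sampling for Optimizer Selection). We first specify the objects that it combines.

An \emph{oracle} is a random mechanism that answers queries. A query consists of a point and an optional instruction, such as a sample index. The oracle may have memory, and it can be restarted with new randomness at any time. Our only requirement is that its answers depend on the objective solely through the values and gradients at the points queried so far. The same oracle can therefore be attached to another objective $h$. For example, the subsampling oracle of \eqref{eq.problem} keeps the noise $u_\xi\triangleq f_\xi-f$ fixed and returns $h(x)+u_\xi(x)$ and $\nabla h(x)+\nabla u_\xi(x)$. Biased, quantized, Markovian and derivative-free oracles are also covered.

An \emph{optimizer} is any randomized procedure that receives a starting point, makes a bounded number of queries and returns a point $z$. We assume that its first query is at the starting point and its last is at $z$, which adds at most two queries. The \emph{cost} of a method is the number of queries plus the number of additional samples.

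ASOS receives $M$ \emph{configurations}. Configuration $j$ consists of an optimizer $A_j$ that makes at most $t_j$ queries, a smoothness constant $\Lambda_j$, a gap $\eta_j>0$, and a limit $s_j\ge1$ on the number of points to be examined in a run. The other parameters are $\eps>0$, $\theta\in(0,1/4]$, $\gamma\in(0,1]$, sample sizes $D$ and $m$, and an odd integer $q\ge3$. We set
\begin{equation}\label{eq.par}
\tau\triangleq\frac{\theta}{10}\min_j\eta_j,\qquad
\ell_j\triangleq\frac{\Lambda_j}{(1+\theta)^3},\qquad
\delta_j\triangleq\sqrt{\frac{\theta\tau}{3\Lambda_j}},\qquad
p_j\triangleq\lceil\gamma s_j\rceil .
\end{equation}

At iteration $k$, the current optimizer $A_j$ is run from $w_k$ without interference. A query point is \emph{marked} if it is farther than $\delta_j$ from all points marked earlier in this run and fewer than $s_j$ points have been marked. When $x$ is marked, it receives the score
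\begin{equation}\label{eq.score}
S(x)\triangleq f_{[D]}(x)-\frac{\|\nabla f_{[D]}(x)\|^2}{2(1+\theta)\ell_j},
\end{equation}
which predicts the value after a gradient step. The ball of radius $\delta_j$ around $x$ acts as a trust region for this prediction.

After the run, we keep the $p_j$ marked points with the lowest scores, or all of them if there are fewer. From each kept point $x$ we form, with a new sample,
\begin{equation}\label{eq.step}
y\triangleq x-\nabla f_{[D]}(x)/\ell_j .
\end{equation}
These points enter a knockout tournament. In round $i=0,1,\dots$, the survivors are paired, with a bye if their number is odd. The value at each paired point is estimated from $D\lceil1.5^i\rceil$ new samples, and the lower estimate wins. The winner $y_k$ is the trial point. It is judged by the ratio
\begin{equation}\label{eq.rho}
\rho_k\triangleq\text{the median of $q$ independent copies of }\ \frac{f_{[D]}(w_k)-f_{[D]}(y_k)}{\eta_j},
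\end{equation}
where the two averages use separate samples.

Round $i$ has at most $2p_j2^{-i}$ players, so the tournament uses at most $4p_jD\sum_i(3/4)^i=16p_jD$ samples. Hence one iteration costs at most
\begin{equation}\label{eq.cost}
C_j\triangleq t_j+D(s_j+17p_j+2q).
\end{equation}
We order the configurations so that $C_j/\eta_j$ is non-decreasing. The most optimistic claim is thus tried first.

\begin{algorithm}[ht]
\caption{ASOS}
\begin{algorithmic}[1]
\State Initialization: choose $w_0$ and set $k=0$.
\For{$j=1,\dots,M$}
\State Set $r=0$ and let $\Z$ be an empty list.
\While{$|\Z|<\theta r+q$}
\State Restart the oracle and run $A_j$ from $w_k$, scoring the marked points by \eqref{eq.score}.
\State Let $z_k$ be the output of the run. Compute $y_k$ and $\rho_k$ by \eqref{eq.step}--\eqref{eq.rho}.
\If{$\rho_k\ge1-3\theta/5$}
\State Set $w_{k+1}=y_k$. \Comment{successful iteration}
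\Else
\State Set $w_{k+1}=w_k$ and append $z_k$ to $\Z$.
\EndIf
\State Set $r=r+1$ and $k=k+1$.
\EndWhile
\State Draw $q$ entries of $\Z$ uniformly, with replacement.
\State For each drawn $z$, compute the median of $q$ independent copies of $\|\nabla f_{[m]}(z)\|$.\label{line.test}
\State If some median is at most $(1+\theta)\eps$, stop and return the corresponding $z$.
\EndFor
\State Return $w_k$.
\end{algorithmic}
\end{algorithm}

A configuration is allowed to fail in a fraction $\theta$ of its iterations, plus $q$ more. When it is dismissed, the next one continues from the same iterate.

\section{Convergence analysis}\label{sec.conv}

The analysis rests on two assumptions.

\begin{assumption}\label{ass1}
The gradient of $f$ is $L$-Lipschitz and $f(w_0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}\label{ass2}
At every $x$, the estimates $f_\xi(x)$ and $\nabla f_\xi(x)$ are unbiased, and
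\[
\E|f_\xi(x)-f(x)|^2\le\sigma_f^2,\qquad \E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma^2 .
\]
\end{assumption}

No other property of the additional samples is used. Throughout this section, both assumptions hold and the sample sizes satisfy
\begin{equation}\label{eq.sizes}
\frac{\sigma_f^2}{D\tau^2}+\frac{\sigma^2}{D\theta\ell_j\tau}\le\nu\triangleq10^{-5}\theta\gamma\quad\text{for all }j,
\qquad m\ge\frac{16\sigma^2}{\theta^2\eps^2}.
\end{equation}
Observe that the condition on $D$ does not involve $\eps$. We need one configuration whose worst-case guarantee is valid. The others may behave arbitrarily.

\begin{definition}\label{def.suit}
Configuration $j$ is \emph{suitable} if $L\le\ell_j$ and there is $\mu$ with $f\in\F(\mu,\Lambda_j)$ for which the following holds. For every $h\in\F(\mu,\Lambda_j)$ and every $w$ with $h(w)-\inf h\le\eta_j$, the run of $A_j$ on $h$ from $w$ has both of these properties with probability at least $1-\theta/10$:
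\begin{itemize}
\item[(a)] its output is an $\eps$-stationary point of $h$;
\item[(b)] any set of its query points with mutual distances greater than $\delta_j$ has at most $s_j$ elements.
\end{itemize}
\end{definition}

Property (b) is automatic for $s_j=t_j$. A much smaller $s_j$ is possible if the optimizer uses mini-batches or takes short steps, since a path of length $P$ contains at most $1+P/\delta_j$ such points.

We begin by putting a floor under $f$ without changing its smoothness constants.

\begin{lemma}\label{lem.floor}
Let $f\in\F(\mu,\Lambda)$ and $v\in\R$, and suppose that the set
\[
E\triangleq\{x: f(x)-\|\nabla f(x)\|^2/(2\Lambda)\ge v\}
\]
is not empty. Then there is $h\in\F(\mu,\Lambda)$ such that $h\ge v$ everywhere, and $h=f$ and $\nabla h=\nabla f$ on $E$.
\end{lemma}

\begin{proof}
The functions $\varphi_1\triangleq f+\frac\mu2\|\cdot\|^2$ and $\varphi_2\triangleq v+\frac\mu2\|\cdot\|^2$ are convex. For $z\in E$, let
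\[
Q_z(x)\triangleq f(z)+\nabla f(z)^T(x-z)+\tfrac\Lambda2\|x-z\|^2+\tfrac\mu2\|x\|^2 .
\]
Then $Q_z\ge\varphi_1$, with equality at $z$. The definition of $E$ gives $Q_z\ge\varphi_2$.

Each convex conjugate $Q_z^*$ is strongly convex with modulus $1/(\Lambda+\mu)$. So is the closed function $G\triangleq\sup_{z\in E}Q_z^*$, which is proper because $G\le\varphi_1^*$. Hence $G^*$ is convex and has a $(\Lambda+\mu)$-Lipschitz gradient. Conjugating $Q_z^*\le G\le\varphi_i^*$ gives $\varphi_i\le G^*\le Q_z$ for $i=1,2$ and $z\in E$.

Therefore $h\triangleq G^*-\frac\mu2\|\cdot\|^2$ belongs to $\F(\mu,\Lambda)$ and satisfies $h\ge v$. Moreover, $h-f$ is non-negative and vanishes on $E$, so its gradient vanishes there too.
\end{proof}

In the next two lemmas, we consider an iteration $k$ that uses a suitable configuration. We condition on the past and drop the index $j$. Let
\[
v\triangleq f(w_k)-\eta,\qquad
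\psi_i(x)\triangleq f(x)-\frac{\|\nabla f(x)\|^2}{2(1+\theta)^i\ell},\quad i=0,\dots,3 .
\]
Then $\psi_0\le\dots\le\psi_3$, and the set of Lemma~\ref{lem.floor} is $E=\{\psi_3\ge v\}$. We call $x$ \emph{deep} if $\psi_2(x)\le v+\tau$.

\begin{lemma}\label{lem.deep}
With probability at least $1-\theta/10$, either $\|\nabla f(z_k)\|\le\eps$ or some marked point is deep.
\end{lemma}

\begin{proof}
We first show that any $x$ within distance $\delta$ of a point $x'\notin E$ is deep. Put $\Gamma\triangleq\|\nabla f(x)\|$. Since $L\le\Lambda$,
\[
v>\psi_3(x')\ge f(x)-\Gamma\delta-\frac{\Lambda\delta^2}{2}-\frac{(\Gamma+\Lambda\delta)^2}{2\Lambda}
=f(x)-\frac{\Gamma^2}{2\Lambda}-2\Gamma\delta-\Lambda\delta^2 .
\]
Using $2\Gamma\delta\le\theta\Gamma^2/(2\Lambda)+2\Lambda\delta^2/\theta$, we see that the right-hand side is at least $\psi_2(x)-3\Lambda\delta^2/\theta=\psi_2(x)-\tau$.

The point $w_k$ is marked, so we are done if $w_k\notin E$. Otherwise, take $h$ from Lemma~\ref{lem.floor}. This function is determined before the run, and $h(w_k)-\inf h\le\eta$. Run the optimizer on $f$ and on $h$ with the same randomness, in both the optimizer and the oracle. With probability at least $1-\theta/10$, the run on $h$ has properties (a) and (b). Suppose that it does.

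If all queries of the run on $f$ lie in $E$, then the two runs coincide and $z_k\in E$. Hence $\|\nabla f(z_k)\|=\|\nabla h(z_k)\|\le\eps$. If not, the runs have the same query points up to and including the first point $x'\notin E$. By (b), the limit $s$ has not prevented any marking so far. Thus $x'$ is within distance $\delta$ of a marked point, possibly itself, and that point is deep.
\end{proof}

We will use an elementary bound for medians. If each of $q$ independent estimates misses a given interval with probability at most $\beta$, then their median misses it with probability at most $2^q\beta^{q/2}=(4\beta)^{q/2}$. Let $e_k\triangleq|\eta_j\rho_k-(f(w_k)-f(y_k))|$. Each numerator in \eqref{eq.rho} has variance at most $2\nu\tau^2$. By Chebyshev's inequality, for any configuration and conditionally on everything that precedes the computation of $\rho_k$,
\begin{equation}\label{eq.tail}
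P(e_k>u\tau)\le(8\nu/u^2)^{q/2},\qquad u\ge1 .
\end{equation}

Next, we show that a deep point leads to acceptance. We call an iteration \emph{wasted} if it is unsuccessful and $\|\nabla f(z_k)\|>\eps$.

\begin{lemma}\label{lem.waste}
An iteration that uses a suitable configuration is wasted with probability at most $\theta/5$.
\end{lemma}

\begin{proof}
Call the score of a marked point $x$ \emph{accurate} if
\[
|f_{[D]}(x)-f(x)|+\frac{\|\nabla f_{[D]}(x)-\nabla f(x)\|^2}{2\theta\ell}\le\tau .
\]
Given the history before its sample is drawn, a score is inaccurate with probability at most $4\sigma_f^2/(D\tau^2)+\sigma^2/(D\theta\ell\tau)\le4\nu$. Apply $\|a\|^2\le(1+\theta)\|b\|^2+(1+1/\theta)\|a-b\|^2$ to the sampled and true gradients, in both orders. For an accurate score, this gives
\begin{equation}\label{eq.sandwich}
\psi_0(x)-\tau\le S(x)\le\psi_2(x)+\tau .
\end{equation}

Let $x^*$ be the first deep marked point, if there is one. Whether a marked point is $x^*$ is determined before its sample is drawn. Hence $x^*$ exists and has an inaccurate score with probability at most $4\nu$. By Markov's inequality, $p$ or more scores are inaccurate with probability at most $4\nu s/p\le4\nu/\gamma$.

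Suppose that $x^*$ exists and neither of these events occurs. We claim that some kept point $x$ satisfies $\psi_0(x)\le v+3\tau$. This is clear if $x^*$ is kept. Otherwise, all $p$ kept points have scores at most $S(x^*)\le v+2\tau$. One of these scores is accurate, and \eqref{eq.sandwich} proves the claim.

Take the first such $x$. Since $L\le\ell$, the point \eqref{eq.step} satisfies
\[
f(y)\le\psi_0(x)+\frac{\|\nabla f_{[D]}(x)-\nabla f(x)\|^2}{2\ell}.
\]
The sample here is new, so $f(y)\le v+4\tau$ except with probability $\nu$.

Let $\tau_i\triangleq0.9^i\tau/20$. In round $i$ of the tournament, consider the match of a survivor with the lowest true value. If both estimates in this match have errors at most $\tau_i$, then the lowest true value among the survivors grows by at most $2\tau_i$. This condition fails in some round with probability at most
\[
\sum_{i\ge0}\frac{2\sigma_f^2}{D\,1.5^i\tau_i^2}\le800\nu\sum_{i\ge0}1.215^{-i}\le4600\nu .
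\]
As $\sum_i2\tau_i=\tau$, we otherwise have $f(y_k)\le v+5\tau$.

Finally, \eqref{eq.tail} gives $e_k\le\tau$ except with probability $8\nu$. Then $\eta\rho_k\ge\eta-6\tau\ge(1-3\theta/5)\eta$, and the iteration is successful. The exceptional probabilities add up to at most $5000\nu/\gamma\le\theta/10$. Lemma~\ref{lem.deep} completes the proof.
\end{proof}

The last lemma holds for arbitrary configurations. Let $j(k)$ denote the configuration used at iteration $k$.

\begin{lemma}\label{lem.count}
With probability at least $1-2\cdot2^{-q}$, the iterations performed by ASOS satisfy
\[
\sum_k\eta_{j(k)}\le H\triangleq\frac{\Delta+(q+1)\sum_{i=1}^M\eta_i}{1-2\theta}.
\]
\end{lemma}

\begin{proof}
Let $Y_k\triangleq\max\{e_k-\tau,0\}$. A successful iteration satisfies
\[
f(w_k)-f(w_{k+1})\ge(1-0.7\theta)\eta_{j(k)}-Y_k .
\]
Since $8\nu\le1/4$, inequality \eqref{eq.tail} bounds the conditional expectation of $Y_k$ by $\tau\int_1^\infty(2u)^{-q}du\le2^{-q}\theta\eta_{j(k)}/10$.

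Put $H_k\triangleq\sum_{i<k}\eta_{j(i)}$ and consider the iterations with $H_k\le H$. This condition is known when the iteration starts, and the gaps of these iterations add up to at most $H+\max_i\eta_i\le2H$. By Markov's inequality, their terms $Y_k$ add up to at most $\theta H/10$ with probability at least $1-2\cdot2^{-q}$.

Suppose that this event occurs and that $K$ is the first index with $H_K>H$. Among the first $r$ iterations of any configuration, at most $\theta r+q+1$ are unsuccessful. Hence the gaps of the successful iterations before $K$ add up to at least $(1-\theta)H_K-(q+1)\sum_i\eta_i$. It follows that
\[
\Delta\ge f(w_0)-f(w_K)\ge(1-1.8\theta)H_K-(q+1)\sum_i\eta_i>\Delta,
\]
which is a contradiction.
\end{proof}

We can now state the main bound.

\begin{theorem}\label{thm.main}
Suppose that Assumptions~\ref{ass1}--\ref{ass2} and \eqref{eq.sizes} hold, that $(Mq+4)2^{-q}\le\alpha$, and that configuration $j$ is suitable. Then, with probability at least $1-\alpha$, ASOS returns a $(1+2\theta)\eps$-stationary point at a cost of at most
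\begin{equation}\label{eq.main}
\frac{C_j}{\eta_j}\cdot\frac{\Delta+(q+1)\sum_{i=1}^M\eta_i}{1-2\theta}+Mq^2m .
\end{equation}
\end{theorem}

\begin{proof}
At most $Mq$ medians are computed in line~\ref{line.test}. By \eqref{eq.sizes}, each differs from the true gradient norm by more than $\theta\eps$ with probability at most $2^{-q}$. We exclude these events and the exceptional event of Lemma~\ref{lem.count}. The algorithm then performs finitely many iterations, and any point that passes the stopping test is $(1+2\theta)\eps$-stationary.

Suppose that configuration $j$ is reached, and let $W_r$ count the wasted iterations among its first $r$. By Lemma~\ref{lem.waste} and the inequality $1+3\theta/5\le2^\theta$, the process $4^{W_r}2^{-\theta r}$, stopped at dismissal, is a non-negative supermartingale starting at $1$. By the maximal inequality, $2W_r<\theta r+q$ for all $r$, except with probability $2^{-q}$.

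At dismissal we have $|\Z|\ge\theta r+q$, so more than half of the entries of $\Z$ are $\eps$-stationary. One of them is drawn, except with probability $2^{-q}$, and it passes the stopping test. Thus no configuration after $j$ is used.

By the ordering, iteration $k$ costs at most $(C_j/\eta_j)\eta_{j(k)}$. The stopping tests cost at most $Mq^2m$. Lemma~\ref{lem.count} now gives \eqref{eq.main}, and the excluded events have total probability at most $(Mq+4)2^{-q}$.
\end{proof}

To interpret \eqref{eq.main}, take a common gap $\eta$ and $t_j\approx\eta R(\eps)$, and suppose that additional sampling is a small part of \eqref{eq.cost}. The first term is then about $(\Delta+M(q+1)\eta)R(\eps)$, with $q=O(\log(M/\alpha))$. The presence of the other optimizers only adds $M(q+1)\eta$ to the gap, and $\eta$ is ours to choose.

\section{Comparison with tuned methods}\label{sec.comp}

\subsection{One method for a countable list of guarantees}

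We first let $\eps\to0$.

\begin{definition}\label{def.guar}
A \emph{guarantee} consists of a class $\F(\mu,\Lambda)$, a set $\Omega$ of oracles, and a function $R$ with $\eps^2R(\eps)\to\infty$, such that the following holds. For all $\eta,\zeta>0$ and all sufficiently small $\eps$, there is an optimizer that makes at most $(1+\zeta)\eta R(\eps)$ queries. For every oracle in $\Omega$, every function in the class and every starting point with gap at most $\eta$, its run has both of these properties with probability at least $1-\zeta$:
\begin{itemize}
\item[(a)] its output is $\eps$-stationary;
\item[(b)] any set of its query points with mutual distances greater than $\zeta$ has at most $\zeta R(\eps)$ elements.
\end{itemize}
\end{definition}

Property (b) holds if the mini-batch size tends to infinity, however slowly. It also holds if the average distance between consecutive queries tends to zero.

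\begin{theorem}\label{thm.univ}
For any sequence of guarantees $(\F(\mu_i,\Lambda_i),\Omega_i,R_i)$, $i=1,2,\dots$, there is a method, with inputs $w_0$ and $\eps$ only, that has the following property. Suppose that Assumptions~\ref{ass1}--\ref{ass2} hold and that, for some $i$, the oracle belongs to $\Omega_i$, $f\in\F(\mu_i,\Lambda_i)$ and $L<\Lambda_i$. Then, with probability $1-o(1)$, the method returns a $(1+o(1))\eps$-stationary point at a cost of at most
\[
(1+o(1))\,\Delta R_i(\eps).
\]
The $o(1)$ terms are uniform over all problems with given $i$, $L$, $\sigma$, $\sigma_f$ and $\Delta>0$.
\end{theorem}

\begin{proof}
Fix $M\ge4$ and use the first $M$ guarantees. Set $\theta=\alpha=1/M$ and $\gamma=1$, choose $q$ as in Theorem~\ref{thm.main}, and let all gaps equal $\eta\triangleq1/(M^2(q+1))$. Choose $D$ so that \eqref{eq.sizes} holds for $\sigma=\sigma_f=M$. Then choose $\zeta>0$ with
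\[
\zeta\le\theta/10,\qquad\zeta\le\min_j\delta_j,\qquad\zeta(\eta+18D)\le\theta\eta/2 .
\]
None of these quantities depends on $\eps$. Take the optimizers of Definition~\ref{def.guar}, and set $s_j=\lfloor\zeta R_j(\eps)\rfloor$ and $m=\lceil16M^4/\eps^2\rceil$. Since $\eps^2R_j(\eps)\to\infty$, there is $\eps_M>0$ such that
\[
C_j+Mq^2m\le(1+\theta)\eta R_j(\eps)\quad\text{for all }j\le M\text{ and }\eps\le\eps_M .
\]

If $M\ge\max\{i,\sigma,\sigma_f\}$ and $(1+1/M)^3L\le\Lambda_i$, then the configuration built from guarantee $i$ is suitable. We apply Theorem~\ref{thm.main} and use $H\ge\eta$. With probability at least $1-1/M$, the output is $(1+2/M)\eps$-stationary and the cost is at most
\[
\frac{1+1/M}{1-2/M}\Big(\Delta+\frac1M\Big)R_i(\eps).
\]
We may assume that $\eps_M$ decreases to zero. On input $\eps$, the method runs ASOS with the largest $M=M(\eps)$ such that $\eps\le\eps_M$. Since $M(\eps)\to\infty$, the claim follows.
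\end{proof}

\subsection{The best constant under bounded variance}

Let $N(\eps;L,\sigma,\sigma_f,\Delta,\alpha)$ be the smallest number of samples with which some method finds an $\eps$-stationary point, with probability at least $1-\alpha$, on every problem satisfying Assumptions~\ref{ass1}--\ref{ass2}. The method knows all the parameters, and each sample is evaluated at one point. The best constant that tuning can guarantee is
\[
c_*\triangleq\sup_{L,\sigma,\sigma_f,\Delta,\alpha>0}\ \limsup_{\eps\to0}\ \frac{\eps^4N(\eps;L,\sigma,\sigma_f,\Delta,\alpha)}{L\Delta\sigma^2}.
\]
We first check that it is finite, by a high-probability version of the SGD analysis in \cite{GL}. We use the Dubins--Savage inequality \cite{DuS}: if $U_k$ is a martingale with $U_0=0$ and $V_k$ is the sum of the conditional variances of its first $k$ increments, then
\[
P(U_k\ge x+yV_k\text{ for some }k)\le1/(1+xy),\qquad x,y>0 .
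\]

\begin{lemma}\label{lem.sgd}
We have $c_*\le2$.
\end{lemma}

\begin{proof}
Fix $c>2$, and let $a\triangleq\eps^2/(L\sigma^2)$ and $t\triangleq\lceil c\Delta/(a\eps^2)\rceil$. From $x_0=w_0$, take $t$ steps $x_{k+1}=x_k-ag_k$. Here $g_k$ is a sampled gradient, replaced by zero if its norm exceeds $\eps^{-3/2}$. Write $\Gamma_k\triangleq\|\nabla f(x_k)\|$. Let $t'$ be the first $k<t$ with $f(x_k)-\inf f>c\Delta$, and let $t'=t$ if there is none.

For $k<t'$ we have $\Gamma_k^2\le2Lc\Delta$. So the sampled gradient has second moment at most $V\triangleq2Lc\Delta+\sigma^2$, and the bias of $g_k$ is at most $V\eps^{3/2}$. Step $k$ decreases $f$ by at least $X_k\triangleq a\nabla f(x_k)^Tg_k-La^2\|g_k\|^2/2$. Conditionally on the past,
\begin{align*}
\E X_k&\ge a\Gamma_k^2-a\Gamma_kV\eps^{3/2}-\tfrac12La^2(\Gamma_k^2+\sigma^2)
\ge(1-o(1))a\Gamma_k^2-(\tfrac12+o(1))a\eps^2,\\
\operatorname{Var}X_k&\le2a^2\Gamma_k^2V+\tfrac12L^2a^4\eps^{-3}V=O(\eps^2)\,a\Gamma_k^2+O(\eps^5).
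\end{align*}
Apply the Dubins--Savage inequality to the increments $\E X_k-X_k$, with $x=\eps^{1/4}$ and $y=\eps^{-1/2}$. Since $t=O(\eps^{-4})$, with probability $1-o(1)$ we obtain
\[
f(x_{t'})-\inf f+(1-o(1))\,a\sum_{k<t'}\Gamma_k^2\le(1+c/2+o(1))\Delta .
\]
As $1+c/2<c$, this forces $t'=t$ and $t^{-1}\sum_{k<t}\Gamma_k^2\le(1/c+1/2+o(1))\eps^2$.

Fix $\lambda\in(0,1)$ with $\lambda^2>1/c+1/2$. The fraction of iterates with $\Gamma_k\le\lambda\eps$ is then bounded away from zero. Draw $\lceil\eps^{-1/2}\rceil$ iterates at random and estimate each gradient from $\lceil\eps^{-3}\rceil$ samples. With probability $1-o(1)$, one drawn iterate has $\Gamma_k\le\lambda\eps$ and, by Chebyshev's inequality, all errors are at most $(1-\lambda)\eps/2$. The iterate with the smallest estimated norm is then $\eps$-stationary. The total cost is $(c+o(1))L\Delta\sigma^2\eps^{-4}$.
\end{proof}

\begin{corollary}\label{cor.sharp}
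There is a method, with inputs $w_0$ and $\eps$ only, such that the following holds for all $L,\sigma,\sigma_f,\Delta>0$, uniformly over the problems satisfying Assumptions~\ref{ass1}--\ref{ass2}. With probability $1-o(1)$, it returns an $\eps$-stationary point using at most
\[
(c_*+o(1))\,L\Delta\sigma^2\eps^{-4}
\]
samples, the additional ones included.
\end{corollary}

\begin{proof}
Take positive rationals $\Lambda$, $\bar\sigma$, $\bar\sigma_f$ and $c>c_*$. Let $\Omega$ consist of the subsampling oracles with gradient and value variances at most $\bar\sigma^2$ and $\bar\sigma_f^2$. We claim that $\F(\Lambda,\Lambda)$, $\Omega$ and $R(\eps)\triangleq c\Lambda\bar\sigma^2\eps^{-4}$ form a guarantee.

Given $\eta$ and $\zeta$, fix an integer $b\ge\eta/\zeta$. Averaging $b$ samples divides both variances by $b$. By the definition of $c_*$, for small $\eps$ some optimizer succeeds with probability $1-\zeta$ after at most $\eta R(\eps)/b$ averaged queries. It uses at most $\eta R(\eps)$ samples, at no more than $\zeta R(\eps)$ distinct points. This proves the claim.

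Apply Theorem~\ref{thm.univ} to this countable family, with $\eps/(1+2/M(\eps))$ in place of $\eps$. The resulting bound holds for all rationals $\Lambda>L$, $\bar\sigma\ge\sigma$, $\bar\sigma_f\ge\sigma_f$ and $c>c_*$, which gives the result.
\end{proof}

The proof applies to any bound that is unchanged by averaging. An example is the variance-reduction bound $c\,L_u\sigma\Delta\eps^{-3}$, where $L_u$ is the mean-square Lipschitz constant of the noise $\nabla u_\xi$ and each sample may be evaluated at two points. Any constant $c$ that tuned methods attain there, for all parameters and confidence levels, is also attained without tuning.

\subsection{Minimax complexity of general oracle models}

When the gap is large, neither linearity nor property (b) has to be assumed. Call a set $\Omega$ of oracles \emph{regular} if every answer includes estimates of the value and gradient at the query point that, conditionally on the past, satisfy Assumption~\ref{ass2} with constants depending only on $\Omega$. These constants may be very large, and the rest of the answer is unrestricted.

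Let $N(\Omega,L,\eps,\Delta,\alpha)$ be the smallest number of queries with which some optimizer finds an $\eps$-stationary point, with probability at least $1-\alpha$, for every oracle in $\Omega$ and every $f$ satisfying Assumption~\ref{ass1}. Define
\[
\kappa(\Omega,L,\eps)\triangleq\sup_{\alpha>0}\ \liminf_{\Delta\to\infty}\frac{N(\Omega,L,\eps,\Delta,\alpha)}{\Delta},
\qquad
\kappa^+(\Omega,L,\eps)\triangleq\lim_{\lambda\downarrow1}\kappa(\Omega,\lambda L,\eps/\lambda).
\]
The function $\lambda\mapsto\kappa(\Omega,\lambda L,\eps/\lambda)$ is non-decreasing. Hence $\kappa^+=\kappa$ at all but countably many points of each such curve.

\begin{theorem}\label{thm.minimax}
Let $\Omega_1,\dots,\Omega_M$ be regular, and let $L_1,\dots,L_M,\eps,\omega,\alpha>0$. Then each $\kappa^+(\Omega_j,L_j,\eps)$ is finite. Moreover, there are a constant $C$ and a method, which is told neither $j$ nor $\Delta$, with the following property. If the oracle belongs to $\Omega_j$ and Assumption~\ref{ass1} holds with $L=L_j$, then with probability at least $1-\alpha$ the method returns an $\eps$-stationary point after at most
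\[
(\kappa^+(\Omega_j,L_j,\eps)+\omega)\,\Delta+C
\]
queries.
\end{theorem}

\begin{proof}
We run ASOS with $D=1$ and $\gamma=\theta$, taking $\sigma$ and $\sigma_f$ valid for all $M$ models. An additional sample is obtained by one query to the restarted oracle. For the score \eqref{eq.score}, we reuse the estimates contained in the answer given to the optimizer. This is allowed because the proof of Lemma~\ref{lem.waste} uses only the conditional probability that a score is inaccurate. The term $Ds_j$ then disappears from \eqref{eq.cost}.

Put $\lambda\triangleq(1+\theta)^3$ and $\Lambda_j\triangleq\lambda L_j$, and use the target accuracy $\eps/\lambda$. Let
\[
a_j\triangleq\liminf_{\eta\to\infty}\frac{N(\Omega_j,\lambda L_j,\eps/\lambda,\eta,\theta/10)}{\eta}\le\kappa(\Omega_j,\lambda L_j,\eps/\lambda).
\]
For fixed smoothness and variance, SGD reaches any prescribed mean squared gradient norm in $O(1+\eta)$ queries \cite{GL}. By Markov's inequality, $a_j$ is finite.

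There are arbitrarily large $\eta_j$ for which an optimal optimizer makes $t_j\le(a_j+\theta)\eta_j$ queries. Take $s_j=t_j$, so that configuration $j$ is suitable for the problems of model $j$. Choose $q$ and $m$ as in Theorem~\ref{thm.main}. If all $\eta_j$ are large enough, then \eqref{eq.sizes} holds with $D=1$, and
\[
C_j=t_j+17\lceil\theta t_j\rceil+2q\le\big((1+17\theta)(a_j+\theta)+\theta\big)\eta_j .
\]
Since $1+2\theta\le\lambda$, Theorem~\ref{thm.main} gives an $\eps$-stationary point at a cost of at most
\[
\frac{(1+17\theta)(a_j+\theta)+\theta}{1-2\theta}\,\Delta+C,
\]
where $C$ does not depend on $\Delta$. The coefficient of $\Delta$ does not depend on $\alpha$. Stopping the method at this cost shows that $\kappa$ is finite for every regular model and all $L$ and $\eps$, and hence so is $\kappa^+$. Taking $\theta$ small enough completes the proof.
\end{proof}

Consider a point $(L,\eps)$ at which $\kappa^+=\kappa$ for each $\Omega_j$. The method of Theorem~\ref{thm.minimax}, stopped at its cost bound, is itself an optimizer for each model and for their union. Therefore
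\begin{equation}\label{eq.union}
\lim_{\alpha\to0}\limsup_{\Delta\to\infty}\frac{N(\Omega_j,L,\eps,\Delta,\alpha)}{\Delta}=\kappa(\Omega_j,L,\eps),
\qquad
\kappa\Big(\bigcup_j\Omega_j,L,\eps\Big)=\max_j\kappa(\Omega_j,L,\eps).
\end{equation}
So every regular model has a sharp cost per unit of gap, and not knowing the model does not increase it.

Finally, we show that the second identity fails by a factor of order $M$ without trusted samples, even if candidate solutions can be checked exactly. We use the lower bound of \cite[Sect.~5]{CDHS}. It provides a constant $c_0>0$ and, for $L\Delta/\eps^2$ large enough, a distribution over functions satisfying Assumption~\ref{ass1} with the following property. Any randomized algorithm with exact values and gradients has probability at most $1/2$ of querying an $\eps$-stationary point within its first $c_0L\Delta/\eps^2$ queries.

\begin{proposition}
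For all $M$, $L$ and $\eps$, there are sets of oracles $\Omega_1,\dots,\Omega_M$ that offer an exact test of $\eps$-stationarity and satisfy
\[
\kappa(\Omega_j,L,\eps)\le\frac{2L}{\eps^2}\quad\text{for all }j,
\qquad
\kappa\Big(\bigcup_j\Omega_j,L,\eps\Big)\ge\frac{c_0M}{5}\cdot\frac{L}{\eps^2}.
\]
\end{proposition}

\begin{proof}
Each query names a source $i\in\{1,\dots,M\}$. In an oracle of $\Omega_j$, source $j$ returns the exact value and gradient of the objective. Every other source $i$ returns those of a fixed, arbitrary function $F_i$. At every $M$th query since the last restart, the oracle also reports whether the query point is $\eps$-stationary for the objective. Gradient descent on source $j$ gives the first bound.

For the second, draw $F_1,\dots,F_M$ independently from the distribution above. Draw $J$ uniformly, let $f=F_J$, and use the corresponding oracle of $\Omega_J$. Consider an optimizer with $T$ queries, where $5T/M+1\le c_0L\Delta/\eps^2$, and its imaginary run in which every stationarity report is negative. This run is independent of $J$. Hence, with probability at least $3/4$, it queries source $J$ at most $4T/M$ times.

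Given $J$ and the other functions, the queries to source $J$, the tested points and the output form the queries of a randomized algorithm for $F_J$. With probability at least $1/2$, none of the first $5T/M+1$ of them is $\eps$-stationary. Both events occur with probability at least $1/4$. In that case, the real run equals the imaginary one and its output is not $\eps$-stationary. Taking $\alpha=1/5$ and letting $\Delta\to\infty$ proves the claim.
\end{proof}

\section{Conclusion}\label{sec.concl}

We have shown that additional sampling turns any worst-case guarantee on a class $\F(\mu,\Lambda)$ into verified descent at essentially the same cost per unit of gap. As a result, many optimizers can be combined at an additive cost, and neither the problem parameters nor the oracle model must be known to attain the best leading constant.

The comparison is with worst-case guarantees, and not with the running time of an optimizer on a particular instance. A guarantee must remain valid when the objective changes and the noise is kept fixed, so conditions such as convexity of every $f_\xi$ are not covered. The sample sizes in \eqref{eq.sizes} are conservative, and we make no claim about practical performance. It remains open to determine $c_*$, to extend Lemma~\ref{lem.floor} to functions with Lipschitz Hessians, and to decide whether Corollary~\ref{cor.sharp} has an analogue without sampled function values.

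\end{document}
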